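\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{For Gaussian Tests with Small $\alpha$, Knowing the Autocorrelation is Worth a Factor of (Almost) 2.6}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AB test can be monitored continuously with an always-valid bound, which relies on the dependence among interim results. It can also be monitored by requiring repeated significance, which controls Type I error under any dependence. This paper determines what the stronger guarantee costs. We measure expected test length in the Brownian model, allow randomized tests, and take the level $\alpha$ to be small. The answer is a constant $c^*$ between $2.58$ and $2.6$. Consider one-sided tests and a compact interval of positive effect sizes. If $c > c^*$, then every level-$\alpha$ sequential test is beaten, at every effect size in the interval, by a test that has level $c\alpha$ under any dependence. If $c < c^*$, then every test with that guarantee is beaten, throughout the interval, by an ordinary level-$\alpha$ test. The same constant governs prior-averaged test length for two-sided and $\chi^2$ tests, for symmetric priors with a mild moment condition. The optimum is reached by adding a weighted repetition requirement to an always-valid bound.
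\end{abstract}

\section{Introduction}
\textit{Always-valid bounds} \cite{robbins70,johari22,waudbysmith24} let an analyst watch an AB test for as long as it runs and stop when a statistic crosses a boundary. Their guarantees come from a model of how interim results depend on each other, usually a martingale. Returning users, delayed conversions, or refitted adjustments can break that model even when each interim $p$-value is correct on its own.

Bax, Sarkar, and Shtoff \cite{bss} proposed \textit{requiring repeated significance} instead, and Bax and Shtoff \cite{bs} extended the idea to tests of unbounded length. Their plans need only that each $p$-value be valid. We call a test with such a guarantee \textit{robust}. Both papers compare particular robust plans with an always-valid bound by plotting significance thresholds, and the second ends by asking how the two approaches might be combined. Behind those comparisons is a more basic question. How much longer must the best robust test run than the best test that knows the dependence?

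This paper answers that question for Gaussian data and small $\alpha$, over all randomized sequential tests. Robustness costs exactly as much as dividing $\alpha$ by a constant $c^* = e^{\kappa}$, where $\kappa$ is the value of an explicit variational problem and $2.58 < c^* < 2.6$. For a single effect size $\theta$, that is about $1.9/\theta^2$ extra observations of unit variance. For one-sided tests, the comparison holds at all effect sizes in a compact positive interval at once (Theorem \ref{main_thm}), so it applies to every way of trading early stopping against late discovery within that interval. For test length averaged over a prior with a mild moment condition, it also holds for two-sided and $\chi^2$ tests with symmetric priors (Theorem \ref{length_thm}).

The upper bound combines the two approaches: loosen an always-valid boundary, then require the statistic to spend some time beyond it. The lower bound comes from a worst-case null distribution, in which the $p$-values occasionally imitate a real effect and then abandon it at a random time.

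Several ingredients are known. The counting bound behind repetition goes back to R\"uger \cite{ruger78}. Vovk, Wang, and Wang \cite{vww22} characterized admissible ways to merge finitely many arbitrarily dependent $p$-values through sums of decreasing scores. Comparing such a sum with an independent uniform variable is the randomized Markov inequality of Ramdas and Manole \cite{ramdas_manole}, applied to merging in \cite{gasparin25}. These results do not address expected stopping times. The link between boundary crossings and sojourn times is classical \cite{aldous89}.

When the dependence is known, lower bounds on expected test length begin with Wald \cite{wald47}; see \cite{agrawal25} for recent general first-order bounds. First-order bounds cannot detect the price of robustness, which is of constant order. Pollak \cite{pollak78} showed that mixture tests are optimal to within $o(1)$, and Lerche \cite{lerche86} studied the cost criterion that we use. Lemma \ref{transfer_lem} follows their line of thought. Recent conversions of fixed-sample tests into anytime-valid ones \cite{holmes26} also use the joint null distribution. To our knowledge, the matching bounds for robust tests are new.

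Section \ref{prelim_sec} sets up the model. Section \ref{upper_sec} turns mixture bounds into robust tests. Section \ref{lower_sec} constructs the worst-case dependence, and Section \ref{meet_sec} shows that the two bounds agree. Section \ref{count_sec} evaluates the constant. Section \ref{length_sec} proves the main results on test length. Section \ref{disc_sec} discusses their limits.

\section{Preliminaries} \label{prelim_sec}
Let $t > 0$ denote sample size, and model the cumulative difference between treatment and control as
\[
X_t = \theta t + W_t,
\]
where $W$ is a standard Brownian motion in $\mathbb{R}^d$. Write $P_\theta$ and $\E_\theta$ for probability and expectation at effect size $\theta$. The null hypothesis is $\theta = 0$. In the \textit{one-sided} setting, $d = 1$ and the statistic is $S_t = X_t$. In the \textit{symmetric} setting, $S_t = |X_t|$, which gives the two-sided $Z$ test for $d = 1$ and the $\chi^2$ test for $d > 1$. In both, $p_t$ is the usual fixed-sample upper-tail $p$-value of $S_t$.

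A \textit{test} observes a right-continuous path of $p$-values and an independent uniform variable $U$, and it rejects at a time $\tau \in [0,\infty]$. The event $\{\tau < t\}$ must be measurable with respect to $U$ and $(p_s)_{s<t}$. This includes tests that use only a discrete set of decision points.
\begin{itemize}
\item A test has \textit{level} $\alpha$ if $P_0(\tau < \infty) \le \alpha$.
\item It has \textit{robust level} $\alpha$ if $\Pr(\tau < \infty) \le \alpha$ for every right-continuous process $(p_t)$, independent of $U$, with $\Pr(p_t \le \delta) \le \delta$ for all $t > 0$ and $\delta \in [0,1]$.
\end{itemize}
The second guarantee is the one given in \cite{bs}, and it implies the first. We measure the length of both kinds of tests in the Brownian model. Throughout, $L = \ln(1/\alpha)$.

Fix $d$, $\gamma > 0$, and $B < \infty$. A \textit{prior} is a probability measure $\pi$ on effect sizes with
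\[
\int \left(|\theta|^2 + |\theta|^{-\gamma}\right) \pi(d\theta) \le B.
\]
It must live on $(0,\infty)$ in the one-sided setting and be invariant under orthogonal maps in the symmetric setting. \textit{Every $o(1)$ below is as $\alpha \to 0$ and is uniform over these priors.} Let $Q$ be the distribution that draws $\theta$ from $\pi$ and then generates $X$. Expectations $\E$ that involve the data are under $Q$, and $\mathcal{F}_t$ is the information in $U$ and the data up to $t$. Define
\[
\Lambda(t,x) = \int e^{\theta \cdot x - |\theta|^2 t/2}\, \pi(d\theta), \qquad \ell_t = \ln \Lambda(t,X_t),
\]
\[
\hat\theta_t = \E[\theta \mid \mathcal{F}_t] = \nabla_x \ln\Lambda(t,X_t), \qquad i_t = \tfrac12 |\hat\theta_t|^2, \qquad I_t = \int_0^t i_s\, ds.
\]
We call $I_t$ the \textit{information} collected by time $t$. For a point prior it is $\theta^2 t/2$.

The function $\ln \Lambda$ is convex in $x$, and it is either increasing or radial. So $\ell_t$ is a strictly increasing function of $S_t$, and $i_t$ is a nondecreasing one. Hence
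\[
\ell_t = \ell(t,p_t), \qquad i_t = i(t,p_t)
\]
for functions that are nonincreasing in $p$. We extend them to $p = 0$ and $p = 1$ by taking limits.

Under $Q$, the process $X_t - \int_0^t \hat\theta_s\, ds$ is a Brownian motion in the observed filtration. By It\^o's formula, $\ell_t - I_t$ is a continuous martingale with quadratic variation $2I_t$. Also, $I$ is strictly increasing, and $I_\infty = \infty$ because $\hat\theta_t \to \theta \ne 0$. The Dambis--Dubins--Schwarz theorem \cite{revuz_yor} therefore gives, for every prior,
\begin{equation} \label{clock}
\ell_t = Y_{I_t}, \qquad Y \text{ a Brownian motion from $0$ with drift $1$ and variance rate $2$.}
\end{equation}
The same holds for the increments after any finite stopping time, independently of the past. The process $Y$ takes mean time $x$ to climb a distance $x$. Its expected occupation density is $1$ above its starting point and $e^{-x}$ at depth $x$ below it.

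Two changes of measure will be useful. For any test, and for any event $F \in \mathcal{F}_t$,
\begin{align}
\E[e^{-\ell_\tau};\, \tau < \infty] &= P_0(\tau < \infty), \label{wald}\\
P_\theta(F)^2 &\le e^{|\theta|^2 t} P_0(F). \label{cs}
\end{align}
The first is Wald's likelihood ratio identity, and the second is Cauchy--Schwarz.

Until Section \ref{length_sec}, we measure a test by its expected information $D(\tau) = \E I_\tau$. When this is finite it equals $\E \ell_\tau$, so (\ref{wald}) and Jensen's inequality give $D(\tau) \ge L$ for every level-$\alpha$ test. The always-valid \textit{mixture test}
\[
\nu_\alpha = \inf\{t : \ell_t \ge L\}
\]
has level $\alpha$ and $D(\nu_\alpha) = L$. It is far from robust. If the $p$-values are redrawn independently on short time intervals, its Type I error approaches one as the intervals shrink.

\section{From Always-Valid Bounds to Repetition} \label{upper_sec}
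A \textit{score} is a nondecreasing function $g : \mathbb{R} \to [0,\infty)$ that vanishes on $(-\infty,0]$ and has
\[
0 < \|g\| < \infty, \qquad \text{where } \|g\| = \int_0^\infty g(x) e^{-x}\, dx.
\]
For $Y$ as in (\ref{clock}), let
\[
A_u = \int_0^u g(Y_v)\, dv, \qquad T(a) = \inf\{u : A_u > a\}, \qquad T = T(1).
\]
Each $T(a)$ has finite moments of all orders: if $g(x) > 0$, then $T(a)$ exceeds the last time that $Y \le x$ by at most $a/g(x)$. Define the \textit{wait} and the \textit{price} of a score by
\[
w(g) = \int_0^1 \E T(a)\, da = \E \int_0^\infty (1 - A_u)^+\, du, \qquad J(g) = w(g) + \ln \|g\|.
\]
Neither depends on the prior or on $\alpha$.

\begin{thm} \label{upper_thm}
Let $g$ be a score and suppose $b = L + \ln\|g\| \ge 0$. For any prior, the repetition test
\[
\tau_g = \inf\left\{t : \int_0^t g\big(\ell(s,p_s) - b\big)\, i(s,p_s)\, ds > U \right\}
\]
has robust level $\alpha$, and $D(\tau_g) = L + J(g)$.
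\end{thm}

\begin{proof}
Since $U$ is uniform and independent of the $p$-values, the rejection probability is at most the expectation of the integral over $(0,\infty)$. The integrand is nonincreasing in $p_s$. So for each $s$, its expectation over valid $p$-values is largest when $p_s$ is uniform, as it is under $P_0$. Change measure at each $s$ and apply (\ref{clock}). The rejection probability is at most
\[
\E \int_0^\infty e^{-\ell_s} g(\ell_s - b)\, dI_s
= \E \int_0^\infty e^{-Y_u} g(Y_u - b)\, du
= e^{-b} \|g\| = \alpha.
\]
On the information clock, the test needs mean time $b$ to reach level $b$ and then mean time $\E T(U) = w(g)$ to stop.
\end{proof}

The simplest score is $g = \frac1r \one_{(0,\infty)}$, with $r\alpha \le 1$. We call the result a \textit{counting test}. A time is significant if the statistic is beyond the always-valid boundary for level $r\alpha$, and the test stops once the information collected at significant times exceeds $rU$. With a point prior, it simply counts significant time. With the prior $N(0,\rho^2)$, time $t$ is significant when
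\[
\frac{X_t^2}{t} > \frac{2(1 + \rho^2 t)}{\rho^2 t} \ln \frac{\sqrt{1+\rho^2 t}}{r \alpha}.
\]
This is the boundary from \cite{robbins70,waudbysmith24} that serves as the benchmark in \cite{bs}, with $\alpha$ loosened to $r\alpha$. The required amount of repetition does not grow as the test proceeds.

\section{The Worst-Case Dependence} \label{lower_sec}
Scores also give lower bounds. The idea is to build a null process that imitates the alternative until a random time before a reference test stops. A test that tends to stop much earlier than the reference test will be fooled too often. The work is in showing that the imitation has valid $p$-values.

Fix a score $g$. For $a \ge 0$, let $q(z,a)$ be the mean of $T(a)$ when $Y$ starts at $z$, and let $q(z,a) = 0$ for $a < 0$. Then $q$ is nonincreasing in $z$, and nondecreasing and right-continuous in $a$. Let $\tilde Y$ be a Brownian motion from $z$ with drift $-1$ and variance rate $2$. It represents the past of $Y$, read backward. Define
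\[
\tilde A_u = \int_0^u g(\tilde Y_v)\, dv, \qquad h(z) = \E\, q(z, 1 - \tilde A_\infty), \qquad H(y) = \int_y^\infty h(z)\, dz.
\]
Raising $z$ raises $\tilde A_\infty$, so $h$ is nonincreasing. Since $g$ vanishes below zero,
\begin{equation} \label{low_z}
h(z) \le q(z,1) = -z + \E T \qquad (z \le 0).
\end{equation}

\begin{lem} \label{reverse_lem}
For $y \ge 0$, with $Y$ started at zero,
\[
H(y) = \E \int_0^T (T - u) \one\{Y_u > y\}\, du.
\]
\end{lem}

\begin{proof}
Let $F(z,a) \ge 0$ be bounded and vanish unless $z$ is in a bounded subset of $(0,\infty)$. The quantity $\E \int_0^\infty F(Y_u,A_u)\, du$ is the same for all starting points at or below zero. Average the starting point over $(-n,0)$ and reverse the path on $[0,u]$. The quantity becomes
\[
\int_0^\infty \E\left[ \frac1n \int_0^\infty F(z,\tilde A_u) \one\{-n < \tilde Y_u < 0\}\, du \right] dz.
\]
After the last visit of $\tilde Y$ to $(0,\infty)$, which has finite mean, $\tilde A_u = \tilde A_\infty$. The time that $\tilde Y$ spends in $(-n,0)$, divided by $n$, has mean one and tends to one almost surely, hence in $L^1$. Letting $n \to \infty$ gives
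\[
\E \int_0^\infty F(Y_u,A_u)\, du = \int_0^\infty \E F(z,\tilde A_\infty)\, dz.
\]
By monotone convergence, we may take $F(z,a) = q(z,1-a)\one\{z > y\}$. Finally, $q(Y_u,1-A_u)$ is the conditional mean of $(T-u)^+$ given the path up to $u$.
\end{proof}

Suppose now that a constant $K$ satisfies
\begin{equation} \label{cert}
H(y) \le K e^{-y} \quad \text{for all real } y.
\end{equation}
Set $b = L - \ln K$, which is positive for small $\alpha$. Define the reference test and its remaining information by
\[
A^*_t = \int_0^t g(\ell_s - b)\, dI_s, \qquad \tau^* = \inf\{t : A^*_t > 1\}, \qquad R_t = (I_{\tau^*} - I_t)^+.
\]
By (\ref{clock}), $D(\tau^*) = b + \E T$ and $\E[R_t \mid \mathcal{F}_t] = q(\ell_t - b, 1 - A^*_t)$.

\begin{lem} \label{valid_lem}
Assume (\ref{cert}) and let $\epsilon > 0$. For all sufficiently small $\alpha$ and every prior, there is an event $G$, determined by $(\theta,W)$, with $Q(G) \ge 1 - \epsilon$ and
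\[
\E[R_t \one_G;\, p_t \le \delta] \le (1+\epsilon) \frac{\delta}{\alpha} \qquad \text{for all } t > 0,\ \delta \in [0,1].
\]
\end{lem}

\begin{proof}
For a large constant $M$, let $G$ be the event that:
\begin{enumerate}
\item $1/M \le |\theta| \le M$, and for each integer $k \ge 1$ the ball of radius $1/k$ about $\theta$ has prior mass at least $M^{-d-1} k^{-d-2}$;
\item $|W_t| \le M + t^{2/3}$ for all $t$;
\item $\ell_t < L/2$ for all $t \le \sqrt{L}$;
\item $\ell_t \le b + M$ for all $t \le \tau^*$.
\end{enumerate}
The moment condition controls $|\theta|$. Covering the ball of radius $M$ by $O((Mk)^d)$ cubes of diameter $1/k$ shows that the rest of condition 1 fails with probability $O(1/M)$. The probabilities of conditions 2 and 4 do not depend on $\pi$ or $\alpha$, and they tend to one with $M$. Condition 3 fails with $P_0$-probability at most $e^{-L/2}$, so by (\ref{cs}) its failure probability tends to zero uniformly over $|\theta| \le M$. Fix $M$ so that $Q(G) \ge 1-\epsilon$ for small $\alpha$, and so that $v + \E T \le K e^{v}$ for $v \ge M$.

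Write $Z = \ell_t - b$. Since $1/\alpha = Ke^b$ and $P_0(Z > y) = e^{-b}\, \E[e^{-Z}; Z > y]$, we must show that for all $t$ and $y$,
\begin{equation} \label{goal}
\E[R_t \one_G;\, Z > y] \le (1+\epsilon) K\, \E[e^{-Z};\, Z > y].
\end{equation}
On $\{Z > M\}$, condition 4 gives $R_t \one_G = 0$. On $\{Z \le -M\}$, (\ref{low_z}) gives $\E[R_t \mid \mathcal{F}_t] \le Ke^{-Z}$. So it suffices to prove (\ref{goal}) for $|y| \le M$.

Suppose that it fails along sequences $\alpha_n \to 0$, $\pi_n$, $t_n$, and $y_n \to y$, with $|y_n| \le M$. The left side is then positive, so some outcome in $G$ has $|Z| \le M$ at time $t_n$. Let $\theta_n$ and $x_n$ be the values of $\theta$ and $X_{t_n}$ for that outcome. Condition 3 forces $t_n \to \infty$. By conditions 1 and 2, along a subsequence $\theta_n$ and $x_n/t_n$ have a common nonzero limit. After applying orthogonal maps in the symmetric setting, we may take $x_n$ to lie on the positive first axis and the limit to be $\vartheta e_1$, with $\vartheta > 0$.

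\textit{Local form of the mixture.} The posterior at $(t,x)$ is proportional to $e^{-t|\theta - x/t|^2/2} \pi_n(d\theta)$. Let $(t,x)$ be within a bounded distance of $(t_n,x_n)$, and fix $\eta > 0$ and an integer $k > 4/\eta$. For large $n$, the posterior integral of $1 + |\theta|^2$ over $\{|\theta - \vartheta e_1| > \eta\}$ is at most
\[
(1+B)\, M^{d+1} k^{d+2} \exp\left(-t\eta^2/8 + 2t/k^2\right),
\]
which tends to zero. So, uniformly over such $(t,x)$,
\begin{equation} \label{linear}
\nabla_x \ln \Lambda \to \vartheta e_1, \qquad \partial_t \ln \Lambda \to -\vartheta^2/2.
\end{equation}

\textit{The density of $Z$ becomes flat.} Let $s_n(z)$ be the value of $S_{t_n}$ at which $Z = z$. By (\ref{linear}), $s_n(z)$ stays within a bounded distance of $|x_n|$ and $s_n'(z) \to 1/\vartheta$, uniformly for bounded $z$. The density $f_n$ of $Z$ under $Q$ is proportional to
\[
e^{z}\, s_n(z)^{d-1}\, e^{-s_n(z)^2/(2t_n)}\, s_n'(z).
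\]
Since $(s_n(z)^2 - s_n(0)^2)/(2t_n) \to z$, we get $f_n(z)/f_n(0) \to 1$ uniformly for bounded $z$.

\textit{The past becomes $\tilde Y$.} Fix $z$ and condition on $Z = z$. By symmetry, we may take $X_{t_n} = s_n(z) e_1$. The past of $X$ is then a Brownian bridge, whatever $\theta$ is. With a standard Brownian motion $W'$, we can represent it as
\[
X_{t_n - u} - X_{t_n} = -\frac{u}{t_n} s_n(z) e_1 + W'_u - \frac{u}{t_n} W'_{t_n}.
\]
By (\ref{linear}), in probability and uniformly for bounded $u$,
\[
\ell_{t_n - u} - b \to z - \tfrac12 \vartheta^2 u + \vartheta e_1 \cdot W'_u, \qquad i_{t_n - u} \to \tfrac12 \vartheta^2.
\]
On the clock $\vartheta^2 u/2$, the first limit is $\tilde Y$. The score is locally bounded, and $\tilde Y$ spends no time at its discontinuities. So the contribution to $A^*_{t_n}$ from any bounded range of $u$ converges to the corresponding part of $\tilde A_\infty$. The other contributions are nonnegative, so $(\tilde A_\infty - A^*_{t_n})^+ \to 0$ in probability. Because $q(z,\cdot)$ is nondecreasing and right-continuous,
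\[
\limsup_n \E[R_{t_n} \mid Z = z] \le h(z).
\]
For $z \ge -M$, these conditional means are bounded by $q(-M,1)$.

Now divide (\ref{goal}) by $f_n(0)$. By the reverse Fatou lemma, the left side has limit superior at most $\int_y^M h \le Ke^{-y}$. By Fatou's lemma, the right side has limit inferior at least $(1+\epsilon)Ke^{-y}$. So (\ref{goal}) holds for large $n$, a contradiction.
\end{proof}

\begin{thm} \label{lower_thm}
If a score $g$ and a constant $K$ satisfy (\ref{cert}), then, uniformly over tests of robust level $\alpha$,
\[
D(\tau) \ge L + \E T - 1 - \ln K - o(1).
\]
\end{thm}

\begin{proof}
Take $G$ from Lemma \ref{valid_lem}. Define a measure on outcomes $\omega = (\theta,W)$ and times $\zeta > 0$ by
\[
\mu(d\omega, d\zeta) = \frac{\alpha}{1+\epsilon}\, \one_G(\omega)\, \one\{\zeta < \tau^*(\omega)\}\, i_\zeta(\omega)\, d\zeta\, Q(d\omega).
\]
Its mass is at most $\alpha(b + \E T)$, which is less than one for small $\alpha$. Given $(\omega,\zeta)$, report $p'_t = p_t(\omega)$ for $t < \zeta$ and $p'_t = 1$ for $t \ge \zeta$. With the remaining probability, report $p'_t = 1$ for all $t$. For $\delta < 1$, the lemma gives
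\[
\Pr(p'_t \le \delta) = \frac{\alpha}{1+\epsilon}\, \E[R_t \one_G;\, p_t \le \delta] \le \delta.
\]
So these $p$-values are valid, and a robust test rejects them with probability at most $\alpha$. It does reject them whenever its stopping time on the path $p(\omega)$ is less than $\zeta$. Integrating over $\zeta$, with $R_\infty = 0$, we get
\[
\E[R_\tau \one_G] \le 1 + \epsilon.
\]

It remains to handle the complement of $G$. Given the data at a finite time $\tau$, the variable $R_\tau$ is at most a copy of $T$ for $Y$ started at $\ell_\tau - b$. Its conditional second moment is therefore $O(1 + ((b - \ell_\tau)^+)^2) = O(1 + e^{b - \ell_\tau})$. By (\ref{wald}), $\E R_\tau^2$ is bounded by a constant that depends only on $g$ and $K$. Cauchy--Schwarz gives $\E[R_\tau \one_{G^c}] = O(\sqrt\epsilon)$. So
\[
D(\tau) \ge D(\tau^*) - \E R_\tau \ge L - \ln K + \E T - 1 - \epsilon - O(\sqrt\epsilon).
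\]
Since $\epsilon$ is arbitrary, the result follows.
\end{proof}

\section{The Bounds Meet} \label{meet_sec}
Define
\[
\kappa = \inf_g J(g), \qquad c^* = e^\kappa,
\]
with the infimum over all scores. The optimality conditions for this problem supply exactly the inequality that Theorem \ref{lower_thm} needs.

\begin{thm} \label{meet_thm}
The infimum of $D(\tau)$ over tests of robust level $\alpha$ is $L + \kappa + o(1)$. Some score has $J(g) = \kappa$.
\end{thm}

\begin{proof}
Theorem \ref{upper_thm} gives the upper bound. For the lower bound, minimize
\[
w(g) + e^2 \|g\|
\]
over scores. Along a minimizing sequence, $\|g\|$ is bounded, and monotonicity gives $g(x) \le \|g\| e^x$. By Helly's selection theorem, a subsequence converges pointwise. Each $A_u$ then converges by dominated convergence, so Fatou's lemma shows that the limit $g$ is a minimizer. It is not the zero function, because its wait is finite.

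For this score, almost surely $A_u = 1$ for only one value of $u$. Indeed, when $A$ first reaches one, $Y$ is at or above $\inf\{x : g(x) > 0\}$, and by the strong Markov property it immediately spends time above that point.

Let $f$ be $g$, $-g$, or $\one_{(y,\infty)}$ with $y \ge 0$. Then $g + \eta f$ is a score for $0 \le \eta \le 1/2$. The right derivative of $w(g + \eta f)$ at $\eta = 0$ is
\[
-\E \int_0^T \int_0^u f(Y_v)\, dv\, du.
\]
To justify differentiating under the expectation, bound the integrated difference quotients by $2T(2)$ when $f = \pm g$ and by $T^2$ otherwise. The derivative of the objective must be nonnegative in each of these directions.

For $f = \one_{(y,\infty)}$, this and Lemma \ref{reverse_lem} give $H(y) \le e^{2-y}$ for $y \ge 0$. For $f = \pm g$, we get $\E\int_0^T A_u\, du = e^2\|g\|$, and so
\[
\E T = \E\int_0^T (1 - A_u)\, du + \E\int_0^T A_u\, du = w(g) + e^2\|g\|.
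\]
Thus $\E T$ is the minimum value. The score $\frac12 \one_{(0,\infty)}$ has wait at most $2$, since $Y$ spends mean time one below zero. Hence $\E T \le 2 + e^2/2 < e^2$, and (\ref{low_z}) gives $h(z) \le e^{2-z}$ for $z \le 0$. So (\ref{cert}) holds for all real $y$, with $K = e^2$.

Theorem \ref{lower_thm} now bounds $D(\tau) - L$ from below, up to $o(1)$, by
\[
\E T - 3 = w(g) + e^2\|g\| - 3 \ge w(g) + \ln\|g\| = J(g) \ge \kappa.
\]
Comparing with the upper bound shows that $J(g) = \kappa$.
\end{proof}

\section{Counting is Nearly Optimal} \label{count_sec}
A single counting score, used in both Theorem \ref{upper_thm} and Theorem \ref{lower_thm}, determines $c^*$ to within one percent.

\begin{thm} \label{number_thm}
The score $g = \frac1r \one_{(0,\infty)}$ with $r = 1.62$ has $J(g) = 0.95544\ldots < \ln 2.6$. Also, $\kappa > 0.95$. So $2.58 < c^* < 2.6$.
\end{thm}

\begin{proof}
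\textit{Formulas.} For now, let $r > 0$ be arbitrary, and write $m(r) = \E T$. We take Laplace transforms in $r$, with parameter $\lambda = \beta(\beta+1)$, $\beta > 0$. At an independent exponential time of rate $\lambda$, the running maxima of $Y$ and $-Y$ are exponential with rates $\beta$ and $\beta + 1$.

When $Y$ is indexed by the time it has spent above zero, it becomes the same Brownian motion reflected at zero, by Tanaka's formula and Skorokhod's lemma \cite{revuz_yor}. Started from zero, the reflected process at each time has the distribution of the running maximum of $Y$. So its density at $x > 0$ has transform $\beta e^{-\beta x}/\lambda$. By Wald's equation, the mean time for $Y$, started at $x \ge 0$, to spend time $r$ above zero is the mean displacement of the reflected process. This has transform
\[
\frac{1}{\lambda^2} + \frac{e^{-(\beta+1)x}}{\lambda(\beta+1)}.
\]
In particular, $m$ has transform $1/(\lambda\beta)$. By Lemma \ref{reverse_lem}, $H(y)$ for $y \ge 0$ is the convolution of these two functions of $r$, integrated over $x > y$. So its transform is
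\[
\frac{e^{-\beta y}}{\lambda^3} + e^{-y}\, \frac{e^{-2\beta y}}{\beta(\beta+1)^3(2\beta+1)}.
\]

The density of $Y_r$ at $x \ge 0$ has transform $e^{-\beta x}/(2\beta+1)$. Hence, if $f(0) = 0$ and $f$ has Laplace transform $\hat f$, then $\E f((Y_r - x)^+)$ has transform $\hat f(\beta) e^{-\beta x}/(2\beta+1)$. Partial fractions give
\[
m(r) = \E f_0(Y_r^+), \qquad H(y) = H_1(y) + e^{-y} H_2(2y), \qquad H_j(x) = \E f_j((Y_r - x)^+),
\]
where
\[
f_0(u) = u + 1 - e^{-u}, \quad f_1(u) = \tfrac{u^2}{2} - u + \left(\tfrac{u^2}{2} + u\right) e^{-u}, \quad f_2(u) = 1 - \left(1 + u + \tfrac{u^2}{2}\right) e^{-u}.
\]
These identities hold for every $r$, since $m$ and $H(y)$ are monotone in $r$ and the formulas are continuous.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, let $\sigma = \sqrt{2r}$, and put
\[
a_x = \bar\Phi\left(\tfrac{x-r}{\sigma}\right), \qquad c_x = e^x \bar\Phi\left(\tfrac{x+r}{\sigma}\right), \qquad n_x = \sigma \varphi\left(\tfrac{x-r}{\sigma}\right).
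\]
Since $Y_r \sim N(r,2r)$, the expectations are
\begin{align*}
m(r) &= (r+1) a_0 - c_0 + n_0,\\
H_1(x) &= \left(\tfrac{(x-r)^2}{2} + x\right) a_x + \left(\tfrac{(x+r)^2}{2} - x\right) c_x - x n_x,\\
H_2(x) &= a_x - \left(1 - x + \tfrac{(x+r)^2}{2}\right) c_x + \left(\tfrac{x+r}{2} - 1\right) n_x.
\end{align*}

\textit{Upper bound.} Now set $r = 1.62$, so $\sigma = 1.8$. To six decimals, $m = 2.432656$ and $H(0) = 1.611555$. Lemma \ref{reverse_lem} gives $H(0)/r = \E\int_0^T A_u\, du = m - w(g)$. So
\[
J(g) = m - H(0)/r - \ln r = 0.95544\ldots < 0.95551\ldots = \ln 2.6.
\]

\textit{Lower bound.} We verify (\ref{cert}) with $K = 1.62$ on three ranges of $y$. The formulas give the following values, rounded up. Every normal argument involved is a multiple of $0.1$.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$y$ & 0 & 0.18 & 0.36 & 0.54 & 0.72 & 0.90 & 1.08\\
$e^y H(y)$ & 1.612 & 1.611 & 1.609 & 1.608 & 1.606 & 1.604 & 1.600\\
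\midrule
$y$ & 1.26 & 1.44 & 1.80 & 2.16 & 2.52 & 2.88 & \\
$e^y H(y)$ & 1.593 & 1.582 & 1.545 & 1.482 & 1.393 & 1.277 & \\
\bottomrule
\end{tabular}
\end{center}
Since $h$ is nonincreasing, $H$ is convex and lies below its chords. By Hoeffding's lemma, a chord of $e^{-y}$ over an interval of length $\Delta$ is at most $e^{\Delta^2/8} e^{-y}$. So $e^yH(y)$ is at most $1.612\, e^{0.00405}$ on $[0,1.44]$ and at most $1.582\, e^{0.0162}$ on $[1.44,2.88]$. Both are less than $1.62$.

For $y \ge 2.88$, let $\xi_y$ be the first time $Y$ reaches $y$, so $\E e^{-\lambda \xi_y} = e^{-\beta y}$. The transform of $H_1$ shows that $H_1(y) = \frac12 \E[((r - \xi_y)^+)^2]$. Use $\frac12 (u^+)^2 \le 2\lambda^{-2} e^{\lambda u - 2}$ with $\beta = 1.2$ and $\lambda = 2.64$:
\[
e^y H_1(y) \le 2.8\, e^{-y/5} < 1.58.
\]
Also, $H_2(2y) \le H_2(5.76) < 0.001$. So (\ref{cert}) holds on this range.

For negative $y$, we first find $h(0)$. Let $\zeta$ be the total time that $\tilde Y$ spends above zero. As a function of the starting point $x$, the expectation $\E e^{-\lambda\zeta}$ is the bounded $C^1$ solution of $f'' - f' = \lambda f \one\{x>0\}$ with $f(-\infty) = 1$. Its value at zero is $1/(\beta+1)$. So $h(0) = \E[m(r - \zeta); \zeta \le r]$ has transform $\lambda^{-2}$, which gives $h(0) = r$. From $-v < 0$, the process $\tilde Y$ reaches zero with probability $e^{-v}$. Therefore
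\[
h(-v) \le (1 - e^{-v})(v + m) + e^{-v}(v + r) \le r + (1 + m - r) v.
\]
Integrating, for $u \ge 0$,
\[
H(-u) \le 1.612 + 1.62 u + 0.91 u^2 \le 1.62\left(1 + u + \tfrac{u^2}{2} + \tfrac{u^3}{6}\right) \le 1.62\, e^u.
\]
The middle step holds because $0.008 - 0.1u^2 + 0.27u^3 > 0$ for $u \ge 0$.

Theorems \ref{lower_thm} and \ref{meet_thm} now give $\kappa \ge m - 1 - \ln 1.62 = 0.9502\ldots > \ln 2.58$.
\end{proof}

The upper bound is not asymptotic. For a point prior and any $\alpha \le 0.6$, this counting test has expected length exactly $2(L + 0.955\ldots)/\theta^2$, against $2L/\theta^2$ for the best test that knows the dependence. That is 32\% longer at $\alpha = 0.05$ and 14\% longer at $\alpha = 0.001$.

\section{From Information to Test Length} \label{length_sec}
For a general prior, information is not proportional to time. Define the cost of a test to be the weighted average of its expected lengths,
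\[
C_\pi(\tau) = \int \tfrac12 |\theta|^2\, \E_\theta \tau\; \pi(d\theta).
\]
For small $\alpha$, differences in cost are close to differences in information.

\begin{lem} \label{transfer_lem}
We have $C_\pi(\tau) \ge D(\tau)$ for all tests, and $C_\pi(\tau)$ is finite whenever $D(\tau)$ is. Uniformly over level-$\alpha$ tests with $\Delta = D(\tau) - L < \infty$,
\[
C_\pi(\tau) - C_\pi(\nu_\alpha) = \Delta + o(1)(\Delta + 1).
\]
\end{lem}

\begin{proof}
Let $v_t = \E[|\theta - \hat\theta_t|^2 \mid \mathcal{F}_t]$. Conditioning at each time gives
\[
C_\pi(\tau) = D(\tau) + \tfrac12 \E\int_0^\tau v_t\, dt.
\]
Fix $\eta > 0$ and let $e_t = (v_t/2 - \eta i_t)^+$. The posterior mean is at least as accurate as $X_t/t$, so $v_t \le \E[|W_t/t|^2 \mid \mathcal{F}_t]$. Hence $\E v_t \le \min(B, d/t)$ and $\E v_t^2 = O(t^{-2})$.

If $e_t > 0$, then $|\theta| \le 2t^{-1/4}$, or $|\hat\theta_t - \theta| > t^{-1/4}$, or $v_t > \eta t^{-1/2}$. By Markov's inequality, this has probability $O(t^{-\gamma/4} + t^{-1/2})$. By Cauchy--Schwarz, $\E e_t$ is bounded by an integrable function of $t$ that does not depend on $\pi$. This proves the finiteness claim.

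Write $\nu = \nu_\alpha$. Since $v_t/2 \le \eta i_t + e_t$,
\[
\left| C_\pi(\tau) - C_\pi(\nu) - \Delta \right| \le \eta\, \E|I_\tau - I_\nu| + \int_0^\infty \E[e_t;\, \min(\tau,\nu) < t]\, dt.
\]
For each $t$, (\ref{cs}) and the moment condition give $Q(\min(\tau,\nu) < t) = o(1)$. So the integral is $o(1)$, by Cauchy--Schwarz and dominated convergence. By (\ref{clock}) and (\ref{wald}),
\[
\E(I_\nu - I_\tau)^+ = \E[L - \ell_\tau;\, \tau < \nu] \le \E e^{L - \ell_\tau} \le 1.
\]
So $\E|I_\tau - I_\nu| \le \Delta + 2$. Since $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{thm} \label{length_thm}
In either setting of Section \ref{prelim_sec}, and for any prior as defined there, let $V(\alpha)$ and $V^*(\alpha)$ be the infima of $C_\pi$ over tests of level $\alpha$ and of robust level $\alpha$. Then
\[
V^*(\alpha) = V(\alpha) + \kappa + o(1) = V(\alpha/c^*) + o(1).
\]
In addition, for each fixed score $g$ and constant $c > 0$,
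\[
C_\pi(\nu_\alpha) = V(\alpha) + o(1), \quad C_\pi(\tau_g) = V(\alpha) + J(g) + o(1), \quad V(c\alpha) = V(\alpha) - \ln c + o(1).
\]
\end{thm}

\begin{proof}
Apply Lemma \ref{transfer_lem} four times. Every level-$\alpha$ test has $\Delta \ge 0$, so $V(\alpha) = C_\pi(\nu_\alpha) + o(1)$. The test $\tau_g$ has $\Delta = J(g)$, by Theorem \ref{upper_thm}. The infimum of $\Delta$ over robust tests is $\kappa + o(1)$, by Theorem \ref{meet_thm}. For $c \le 1$, the test $\nu_{c\alpha}$ has $\Delta = -\ln c$. For $c > 1$, exchange the roles of $\alpha$ and $c\alpha$.
\end{proof}

Because these estimates are uniform over priors, we can remove the prior from the statement.

\begin{thm} \label{main_thm}
In the one-sided setting, fix $0 < \theta_1 \le \theta_2 < \infty$ and $c > 0$. Say that $\tau'$ beats $\tau$ if $\E_\theta \tau' < \E_\theta \tau$ for all $\theta \in [\theta_1,\theta_2]$. For all sufficiently small $\alpha$:
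\begin{enumerate}
\item[(a)] If $c > c^*$, then every test of level $\alpha$ is beaten by a test of robust level $c\alpha$. If $c \ge 2.6$, the robust test can be a random choice among finitely many counting tests.
\item[(b)] If $c < c^*$, then every test of robust level $c\alpha$ is beaten by a test of level $\alpha$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $B$ so that every probability measure on $[\theta_1,\theta_2]$ is a prior. Raising the path of $X$ never delays a mixture test or a repetition test. So their lengths are stochastically nonincreasing in $\theta$.

Let $\tau$ be the given test, and let $\tau_0$ be a counting test of robust level $\alpha^2$ for the point prior at $\theta_1$. Replace $\tau$ by $\min(\tau,\tau_0)$. This can only shorten it, and it adds at most $\alpha^2$ to its level or robust level. Now $P_\theta(\tau \ge t)$ is continuous in $\theta$ and is at most $P_{\theta_1}(\tau_0 \ge t)$, which is integrable in $t$. So $\E_\theta\tau$ is finite and continuous on $[\theta_1,\theta_2]$.

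For each prior $\pi$ on the interval, define a competitor $\tau_\pi$. In case (a), it is the repetition test of robust level $c\alpha$ for a fixed score with $J(g) < \ln c$. If $c \ge 2.6$, use the score from Theorem \ref{number_thm}. In case (b), it is the mixture test $\nu_\alpha$. By Theorem \ref{length_thm}, there is an $\eta > 0$ such that for all small $\alpha$, whatever the given test was,
\begin{equation} \label{margin}
C_\pi(\tau_\pi) \le C_\pi(\tau) - 2\eta \quad \text{for every } \pi.
\end{equation}

Choose a finite grid in the interval such that each $\theta \in [\theta_1,\theta_2]$ has a grid point $\theta' \le \theta$ with $\E_{\theta'}\tau < \E_\theta\tau + 2\eta/\theta_2^2$. Let $\mathcal{K}$ be the convex hull of the vectors
\[
\left( \tfrac12 \theta^2 (\E_\theta \tau_\pi - \E_\theta \tau) \right)_{\theta \text{ in the grid}},
\]
over priors whose support is the whole grid. Their coordinates are finite and uniformly bounded below.

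Some vector in $\mathcal{K}$ has all coordinates less than $-\eta$. Otherwise, the separating hyperplane theorem gives a probability vector $\pi$ with $\pi \cdot v \ge -\eta$ for all $v \in \mathcal{K}$. Mixing $\pi$ with a small amount of the uniform distribution on the grid then gives a prior $\pi'$ of full support with $\pi' \cdot v > -2\eta$ for all $v \in \mathcal{K}$. This contradicts (\ref{margin}) for $\pi'$.

That vector corresponds to a random choice $\tau'$ among finitely many tests $\tau_\pi$. An independent random choice preserves level and robust level. For any $\theta$ in the interval, with its grid point $\theta'$,
\[
\E_\theta \tau' \le \E_{\theta'} \tau' < \E_{\theta'}\tau - 2\eta/\theta_2^2 < \E_\theta \tau. \qedhere
\]
\end{proof}

\section{Discussion} \label{disc_sec}
An always-valid bound can lose all control of Type I error when its dependence model is wrong. Yet for Gaussian tests with small $\alpha$, the entire benefit of that model is a factor of just under $2.6$ in $\alpha$. Repetition is the right way to do without it. Weighted repetition attains the optimal factor among all robust tests, and counting comes within one percent of it.

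The lower bound is asymptotic, and we have not estimated how small $\alpha$ must be in Theorem \ref{main_thm}. We also do not have a closed form for $\kappa$. The lower bound covers every schedule of decision points, but the length formula in Theorem \ref{upper_thm} is for continuous monitoring. It would be useful to find the corresponding constants for widely spaced decision points and for non-Gaussian likelihood ratios with large jumps.

Our optimal tests draw their repetition requirement at random, independently of the data. If $U$ is replaced by $1$, then Markov's inequality still gives robust level $\alpha$, and the counting test has $D = L + m(r) - \ln r$. At $r = 1/2$, the excess over $L$ is less than $\ln 5.9$. So, in the sense of Theorem \ref{length_thm}, the factor for deterministic robust tests lies between $2.58$ and $5.9$. Finding its exact value is an open problem.

\begin{thebibliography}{99}

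\bibitem{robbins70} H. Robbins. Statistical methods related to the law of the iterated logarithm. \textit{Annals of Mathematical Statistics}, 41:1397--1409, 1970.

\bibitem{johari22} R. Johari, P. Koomen, L. Pekelis, and D. Walsh. Always valid inference: Continuous monitoring of A/B tests. \textit{Operations Research}, 70, 2022.

\bibitem{waudbysmith24} I. Waudby-Smith, D. Arbour, R. Sinha, E. H. Kennedy, and A. Ramdas. Time-uniform central limit theory and asymptotic confidence sequences. \textit{Annals of Statistics}, 52, 2024.

\bibitem{bss} E. Bax, A. Sarkar, and A. Shtoff. Early stopping based on repeated significance. arXiv:2408.00908, 2024.

\bibitem{bs} E. Bax and A. Shtoff. Steady continuous monitoring is (just barely) impossible for tests of unbounded length. arXiv:2408.02821, 2024.

\bibitem{ruger78} B. R\"uger. Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \textit{Metrika}, 25:171--178, 1978.

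\bibitem{vww22} V. Vovk, B. Wang, and R. Wang. Admissible ways of merging p-values under arbitrary dependence. \textit{Annals of Statistics}, 50:351--375, 2022.

\bibitem{ramdas_manole} A. Ramdas and T. Manole. Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611, 2023.

\bibitem{gasparin25} M. Gasparin, R. Wang, and A. Ramdas. Combining exchangeable p-values. \textit{Proceedings of the National Academy of Sciences}, 122, 2025.

\bibitem{aldous89} D. Aldous. \textit{Probability Approximations via the Poisson Clumping Heuristic}. Springer, 1989.

\bibitem{wald47} A. Wald. \textit{Sequential Analysis}. Wiley, 1947.

\bibitem{agrawal25} S. Agrawal, A. Ram, and A. Ramdas. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952, 2025.

\bibitem{pollak78} M. Pollak. Optimality and almost optimality of mixture stopping rules. \textit{Annals of Statistics}, 6:910--917, 1978.

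\bibitem{lerche86} H. R. Lerche. The shape of Bayes tests of power one. \textit{Annals of Statistics}, 14:1030--1048, 1986.

\bibitem{holmes26} C. Holmes and S. Walker. Predicting fixed-sample test decisions enables anytime-valid inference. arXiv:2602.13872, 2026.

\bibitem{revuz_yor} D. Revuz and M. Yor. \textit{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\end{thebibliography}

\end{document}
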